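\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\newcommand{\G}{\bm{G}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bchi}{\bm{\chi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\Ent}{\mathrm{Ent}}
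\newcommand{\viol}{\mathrm{viol}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{argmax}

\title{Agnostic Linear Classification With Many Classes\\ From Masking Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that $k$-class linear classifiers on $\R^d$ can be agnostically learned to error $\opt+\eps$ under the Gaussian distribution in time
\[
  d^{\widetilde O(1/\eps^2)}\cdot k^{\poly(1/\eps)}.
\]
For every fixed $\eps$, this is polynomial in both the dimension and the number of classes. The best previous bound was $d^{\poly(k/\eps)}$. Up to logarithmic factors, our exponent of $d$ matches the statistical query lower bound for two classes.

Our starting point is the duality between \emph{masking channels} and convex losses (Gopalan, Prabhakaran and Tankala, 2026). We construct two channels:
\begin{itemize}
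\item The first hides the true label among $O(1/\eps)$ decoys drawn from a model. It reduces the problem to binary problems involving $O(1/\eps)$ halfspaces each, but the features in these problems are no longer Gaussian.
\item The second perturbs the features until they look Gaussian outside a small subspace. When no channel of high fidelity exists, the minimizer of the conjugate loss shows how to enlarge the subspace. This solves the binary problems, using only that their density relative to the Gaussian is polynomially bounded.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that Gaussian points in $\R^d$ carry arbitrary labels from $[k]$. How long does it take to predict these labels about as well as the best linear classifier?

Here, a \emph{$k$-class linear classifier} is a function
\[
  f(x)=\argmax_{j\in[k]}\;\bigl(\ip{w_j}{x}+w_{j,0}\bigr),
\]
with ties going to the smaller index. Given a distribution over pairs $(\x,\y)\in\R^d\times[k]$, we write $\opt$ for the infimum of $\Pr[f(\x)\ne\y]$ over all such $f$.\footnote{Random variables are set in boldface.} An \emph{agnostic learner} receives independent examples and must output a hypothesis $h:\R^d\to[k]$, not necessarily linear, with error at most $\opt+\eps$. For two classes, the cost of this task is well understood.

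\begin{theorem}[Two Classes \cite{KKMS08,DKN10,DKPZ21}]\label{thm:binary}
If $k=2$ and $\x\sim N(0,I_d)$, then error $\opt+\eps$ can be achieved in time $d^{O(1/\eps^2)}$. For $d$ sufficiently large in terms of $\eps$, statistical query (SQ) algorithms require complexity $d^{\Omega(1/\eps^2)}$.
\end{theorem}

For general $k$, the best known running time is $d^{\poly(k/\eps)}$; see \cite[Table~1]{DIKZ25}. There are two reasons to suspect that $k$ must appear in the exponent. First, the region assigned to one class is an intersection of $k-1$ halfspaces, and agnostically learning such intersections has SQ complexity $d^{\widetilde\Omega(\log k)}$ even for constant $\eps$ \cite{HSSV22}. Second, Diakonikolas, Iakovidis, Kane and Zarifis \cite{DIKZ25}, who asked whether noisy multiclass linear classification admits a $\poly(d,k)$-time algorithm, proved an SQ lower bound of $d^{\Omega(k)}$ for $\eps\le k^{-C}$, where $C$ is a large constant. Their bound leaves open the case where $\eps$ does not shrink with $k$.

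We show that a polynomial-time algorithm exists for every fixed $\eps$. Write $\gamma=N(0,I_d)$, and call a distribution on $\R^d$ \emph{$K$-smooth} if its density relative to $\gamma$ is at most $K$. The Gaussian case is $K=1$.

\begin{theorem}[Many Classes]\label{thm:main}
For all $d,k\ge2$, $K\ge1$ and $\eps\in(0,1/2)$, there is an algorithm with the following guarantee. Given examples from any distribution over $(\x,\y)\in\R^d\times[k]$ in which $\x$ is $K$-smooth, it runs in time
\[
  d^{O(\log^3(1/\eps)/\eps^2)}\cdot(kK)^{\poly(1/\eps)}
\]
and, with probability at least $2/3$, outputs $h$ with $\Pr[h(\x)\ne\y]\le\opt+\eps$. The hypothesis can be evaluated in time $d\cdot k^{O(1/\eps)}$.
\end{theorem}

We have not optimized the exponent of $k$, and we do not know whether it can be made independent of $\eps$.

\paragraph{From Approximation to Masking.}
The usual route to an agnostic learner is to approximate the best classifier by polynomials. We instead construct a certificate that \emph{no} linear classifier is much more accurate than our hypothesis. The form of the certificate comes from Gopalan, Prabhakaran and Tankala \cite{GPT26}. They study input-dependent channels that make a label look random to a class of tests, and they prove that the best fidelity of such a \emph{masking channel} equals the minimum of a conjugate convex loss. They also show that a suitably calibrated model yields both a masking channel and a predictor that meets the bound certified by that channel. We adapt each of these ideas, and we prove from scratch the versions that we need.

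\paragraph{Our Contributions.}
Theorem~\ref{thm:main} is the combination of two results.
\begin{enumerate}[(1)]
\item \textbf{(Sections~\ref{sec:intro-decoy} and~\ref{sec:decoy})} We reduce agnostic learning with $k$ labels to binary problems that each involve $O(1/\eps)$ labels. The reduction applies to any classifier that maximizes a score, under any distribution.
\item \textbf{(Sections~\ref{sec:intro-smooth} and~\ref{sec:smooth})} We agnostically learn intersections of halfspaces under an unknown $K$-smooth distribution, in time polynomial in $K$.
\end{enumerate}

\subsection{Masking the Label With Decoys}\label{sec:intro-decoy}

The first result uses only that a linear classifier ranks the labels.

\begin{definition}[Ranking Classifier]
A \emph{ranking classifier} $f$ on a domain $\mathcal X$ assigns to each $x$ a linear order $\succeq_x$ on $[k]$ and outputs the top label. The \emph{win set} of a tuple $t=(j,j_1,\dots,j_r)\in[k]^{r+1}$ is
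\[
  P^f_t=\{x: j\succeq_x j_i\text{ for all }i\in[r]\}.
\]
\end{definition}

Let $p(x)$ be a model of the label distribution, and consider the channel that places the true label alongside $r$ decoys drawn from $p(x)$. Whenever $f$ is correct, it ranks the true label at least as high as every decoy. A label drawn from $p(x)$ achieves this with probability at most $\max_jp_j(x)+1/(r+1)$. So if win sets cannot tell the true label from a decoy, the accuracy of $f$ is at most about $\E[\max_jp_j(\x)]$. If $p$ is also calibrated, then predicting its most likely label attains this accuracy.

\begin{theorem}[Decoy Reduction]\label{thm:reduction}
Fix a distribution over $(\x,\y)\in\mathcal X\times[k]$, a class $\mathcal F$ of ranking classifiers, and $\eps\in(0,1/2)$. Put $\alpha=\eps/11$ and $r=\lceil1/\alpha\rceil$, and let $\mathcal P$ be a family containing, up to null sets, all win sets of $(r+1)$-tuples for $\mathcal F$.

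Suppose that a learner, given examples $(\x',\bb)\in\mathcal X\times\{\pm1\}$ in which $\x'$ has density at most $k^{r+1}/\alpha$ relative to $\x$, finds with any desired confidence a set $\widehat P$ with
\[
  \E[\bb\,\one_{\widehat P}(\x')]\ge\sup_{P\in\mathcal P}\E[\bb\,\one_P(\x')]-\alpha .
\]
Then $k^{O(1/\eps)}$ calls to the learner yield, with probability $2/3$, a hypothesis whose error is within $\eps$ of the best in $\mathcal F$. The running time is polynomial in $k^{1/\eps}$ and in the cost of the learner and of its output sets. Evaluating the hypothesis takes $k^{O(1/\eps)}$ arithmetic operations and membership tests.
\end{theorem}

\begin{example}
Suppose each label may choose its score function from a finite set $\mathcal S$, as in nearest-prototype classification with $|\mathcal S|$ candidate prototypes. There are $|\mathcal S|^k$ choices of scores, but at most $(2|\mathcal S|)^{r+1}$ win sets. Searching over the win sets gives an agnostic learner with running time $(k|\mathcal S|)^{O(1/\eps)}$ under every distribution.
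\end{example}

\subsection{Masking the Features Outside a Subspace}\label{sec:intro-smooth}

An \emph{$r$-polytope} is an intersection of $r$ closed halfspaces, where the empty set and the whole space count as halfspaces. Up to null sets, the win sets of a linear classifier are $r$-polytopes. However, Theorem~\ref{thm:reduction} asks us to learn them under distributions that are only $k^{O(1/\eps)}$-smooth. Such a distribution can put all its mass in a slab of width $1/\poly(k)$ around a decision boundary. Transferring a Gaussian polynomial approximation to it would put $k$ back in the exponent of $d$.

\begin{theorem}[Polytopes Under Smooth Distributions]\label{thm:smooth}
For all $d,r,K\ge2$ and $\eps,\beta\in(0,1/2)$, there is an algorithm that, given examples $(\x,\bb)\in\R^d\times\{\pm1\}$ in which $\x$ is $K$-smooth, runs in time
\[
  d^{O(\log^3(r/\eps)/\eps^2)}\cdot K^{\poly(r/\eps)}\cdot\poly(\log(1/\beta))
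\]
and with probability $1-\beta$ outputs an $r$-polytope $\widehat P$ such that $\E[\bb\,\one_{\widehat P}(\x)]\ge\E[\bb\,\one_P(\x)]-\eps$ for every $r$-polytope $P$.
\end{theorem}

The algorithm maintains a subspace $V$. It asks for a channel that moves $\x$ only slightly in each direction, yet makes its component in $V^\perp$ look Gaussian to low-degree tests. If such a channel exists, the directions outside $V$ can be ignored. If not, the conjugate loss has a negative minimum, and its minimizer identifies $s\ge 1$ new directions that carry $s/\poly(r/\eps)$ units of relative entropy. A $K$-smooth distribution has only $O(\log K)$ units in total. So for fixed $r$ and $\eps$ the process ends with $\dim V=O(\log K)$, and exhaustive search within $V$ takes time $\poly(K)$.

\subsection{Related Work}

\paragraph{Multiclass Linear Classifiers.}
The closest work is \cite{DIKZ25}, which achieves error $O(\opt)+\eps$ in time $\poly(d)\,2^{\poly(k/\eps)}$. Diakonikolas, Iakovidis and Ma \cite{DIM26} achieve error $\widetilde O(k^{3/2}\sqrt{\opt})+\eps$ in time $\poly(d,k,1/\eps)$ for homogeneous classifiers. See \cite{DKM26,DIKM26} for more recent approximate guarantees for multi-index models. A bound of the form $C\cdot\opt+\eps$ is vacuous once $\opt\ge1/C$, whereas Theorem~\ref{thm:main} competes with the best classifier at every noise level.

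\paragraph{Decoys and Calibration.}
Training a model by distinguishing real data from sampled data is the idea of noise-contrastive estimation \cite{GH10}. The observation that one sample rarely beats $r$ others also appears in committee selection \cite{CJMW19}, and short lists of labels are used in multiclass boosting \cite{BDMM23}. Our update loop is the standard one for multiaccuracy and calibration \cite{HKRR18,GHKRW23}, as used in \cite{GPT26}.

\paragraph{Dimension Reduction.}
For exactly Gaussian features, the strategy of finding a small subspace and searching inside it appears in \cite{DKKTZ21,DIKZ25,TV26}. Of these, \cite{DIKZ25} grows the subspace iteratively, and Tikhonov and Vasilyan \cite{TV26} extract it from a convex program. Goyal and Shetty \cite{GS19} use relative entropy to find non-Gaussian directions. Our coupling is the one in Talagrand's proof of his transport inequality \cite{Tal96}, and our matrix-weighted transport cost is in the spirit of Paty and Cuturi \cite{PC19}.

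\paragraph{Moment Matching.}
It is known that $\poly(r/\eps)$ matching moments determine the Gaussian measure of an $r$-polytope to within $\eps$ \cite{DKN10,KSV26}. Such bounds would give Theorem~\ref{thm:main} with $d^{\poly(1/\eps)}$. Appendix~\ref{sec:calc} proves the sharper bound that we use, by adapting the decomposition in Razborov's proof of Bazzi's theorem \cite{Raz09}.

\subsection{AI Methodology}
The results, proofs and text of this paper were produced by an AI model. They have not been checked by a human referee or a proof assistant.

\section{Preliminaries}

We work in the real arithmetic model, with Gaussian sampling, elementary functions and eigendecomposition available at polynomial cost. Logarithms are natural. We write $\Delta_k$ for the probability simplex, $e_j$ for its vertices, and $\Phi$ for the standard normal distribution function. For a subspace $V$, the projections of $x$ onto $V$ and $V^\perp$ are $x_V$ and $x_\perp$, and the standard Gaussians on these spaces are $\gamma_V$ and $\gamma_\perp$. The orthonormal Hermite polynomials are $H_\nu$, where $\nu$ is a multi-index.

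\subsection{Gaussian Analysis}

\begin{fact}[Transport Inequality \cite{Tal96}]\label{fact:tal}
If a real random variable $\bm v$ has law $\mu$ and continuous distribution function $F$, then $\bm v'=\Phi^{-1}(F(\bm v))$ is standard normal and $\E[(\bm v-\bm v')^2]\le2\,\mathrm{KL}(\mu\,\|\,N(0,1))$.
\end{fact}

\begin{fact}[Hypercontractivity \cite{OD14}]\label{fact:hyper}
A polynomial $Q$ of degree $m$ satisfies $\|Q\|_4\le3^{m/2}\|Q\|_2$ under $\gamma$.
\end{fact}

\begin{fact}[Nazarov's Inequality; see \cite{CCK17}]\label{fact:naz}
For unit vectors $u_1,\dots,u_r$, increasing every $t_i$ by $\rho>0$ increases the Gaussian measure of $\{z:\ip{u_i}{z}\le t_i\ \forall i\}$ by at most $\rho(\sqrt{2\log r}+2)$.
\end{fact}

The next lemma is proved in Appendix~\ref{sec:calc}.

\begin{lemma}[Moment Matching]\label{lem:fool}
For $r\ge2$ and $\eta\in(0,1/2)$ there is $m=O(\log^3(r/\eta)/\eta^2)$ such that the following holds in every dimension. If a random vector $\z$ with finite moments satisfies
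\[
  \Bigl(\sum_{1\le|\nu|\le m}\E[H_\nu(\z)]^2\Bigr)^{1/2}\le\frac{\eta\,3^{-m}}8,
\]
then $|\Pr[\z\in P]-\gamma(P)|\le\eta$ for every $r$-polytope $P$.
\end{lemma}

\subsection{Covers and Convex Optimization}

A finite set $\mathcal H$ of halfspaces of $V$ is an \emph{$\eta$-cover} for $\x_V$ if every halfspace of $V$ disagrees with some member of $\mathcal H$ at $\x_V$ with probability at most $\eta$.

\begin{lemma}[Covers]\label{lem:cover}
If $\dim V\le D$, then from $n=O((D+1)\log(2/\eta)/\eta)$ samples of $\x_V$ one can construct, in time $2^{O(n)}\poly(d)$, a set of at most $2^n$ halfspaces that is an $\eta$-cover with probability $1-2^{-D}/100$.
\end{lemma}
\begin{proof}
For each labeling of the sample, keep one consistent halfspace if there is any. This is a linear feasibility problem with $n$ constraints, solvable by enumerating subsets of the constraints. Symmetric differences of two halfspaces have VC dimension $O(D+1)$. By the $\eps$-net theorem \cite{HW87,BEHW89}, with the stated probability every such difference that misses the sample has mass at most $\eta$.
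\end{proof}

\begin{fact}[Stochastic Subgradient Descent {\cite[Chapter~14]{SB14}}]\label{fact:sgd}
Suppose a convex function on a closed convex subset of the unit ball has unbiased stochastic subgradients with second moment at most $B$. The average of $T$ projected subgradient iterates, with a suitable step size, has expected suboptimality $O(\sqrt{B/T})$.
\end{fact}

\section{Masking the Label With Decoys}\label{sec:decoy}

In this section, we prove Theorem~\ref{thm:reduction}. We first define the channel and show that it bounds the accuracy of every ranking classifier.

\begin{definition}[Decoy Channel]
Fix a model $p:\mathcal X\to\Delta_k$. Given $(\x,\y)$, draw $\y_0,\dots,\y_r$ independently from $p(\x)$, and draw an independent uniform sign $\bb$. Output
\[
  \bt=\begin{cases}(\y,\y_1,\dots,\y_r)&\text{if }\bb=+1,\\(\y_0,\y_1,\dots,\y_r)&\text{if }\bb=-1.\end{cases}
\]
The \emph{advantage} of a family of sets $P=(P_t)_{t\in[k]^{r+1}}$ is
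\[
  \adv_p(P)=\Pr[\x\in P_{\bt}\mid\bb=+1]-\Pr[\x\in P_{\bt}\mid\bb=-1]=2\,\E[\bb\,\one_{P_{\bt}}(\x)].
\]
\end{definition}

\begin{lemma}[Decoys Certify Hardness]\label{lem:certify}
For every model $p$ and ranking classifier $f$,
\[
  \Pr[f(\x)=\y]\le\E[\max_jp_j(\x)]+\frac1{r+1}+\adv_p(P^f).
\]
\end{lemma}
\begin{proof}
If $f(\x)=\y$, then $\y$ is the top label, so $\Pr[f(\x)=\y]\le\Pr[\x\in P^f_{\bt}\mid\bb=+1]$. It remains to bound the corresponding probability for $\bb=-1$. Fix $x$, rename the labels in increasing order of $\succeq_x$, and put $p_j=p_j(x)$ and $F_j=p_1+\dots+p_j$. The probability that $\y_0\succeq_x\y_i$ for all $i$ is
\begin{align*}
  \sum_jp_jF_j^r&=\sum_jp_jF_{j-1}^r+\sum_jp_j(F_j^r-F_{j-1}^r)\\
  &\le\int_0^1v^r\,dv+\max_jp_j=\frac1{r+1}+\max_jp_j.\qedhere
\end{align*}
\end{proof}

The sets $P_t$ in a family need not come from a common classifier. We can therefore maximize the advantage one tuple at a time.

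\begin{lemma}[Auditing the Channel]\label{lem:audit}
In the setting of Theorem~\ref{thm:reduction}, given $p$, we can use $k^{r+1}$ calls to the learner to find, with any desired confidence, a family $\widehat P$ with $\adv_p(\widehat P)\ge\adv_p(P^f)-4\alpha$ for all $f\in\mathcal F$.
\end{lemma}
\begin{proof}
Call $t$ \emph{heavy} if $\Pr[\bt=t]\ge\alpha/k^{r+1}$. Conditioning on a heavy tuple gives $\x$ a density of at most $k^{r+1}/\alpha$ relative to its original law. Draw enough triples $(\x,\bb,\bt)$ that every heavy tuple receives the number of examples the learner needs. For each $t$, let $\widehat P_t$ be the learner's output on the pairs $(\x,\bb)$ with $\bt=t$. If there are too few pairs or the learner exceeds its time bound, take $\widehat P_t=\emptyset$. Then
\[
  \adv_p(P^f)-\adv_p(\widehat P)=2\sum_t\Pr[\bt=t]\;\E\bigl[\bb\,(\one_{P^f_t}(\x)-\one_{\widehat P_t}(\x))\bigm|\bt=t\bigr].
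\]
The conditional expectation is at most $\alpha$ for heavy tuples. It is at most $1$ for the others, whose total probability is at most $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Start with the uniform model $p$. In each round, compute $\widehat P$ by Lemma~\ref{lem:audit}, put $h(x)=\argmax_jp_j(x)$, and form two tests $c^1,c^2:\mathcal X\to\R^k$:
\[
  c^1_j(x)=\sum_{j_1,\dots,j_r}\one_{\widehat P_{(j,j_1,\dots,j_r)}}(x)\prod_{i=1}^rp_{j_i}(x),\qquad c^2(x)=-e_{h(x)}.
\]
Writing $\Gamma(c)=\E[\ip{c(\x)}{e_{\y}-p(\x)}]$, we have
\[
  \Gamma(c^1)=\adv_p(\widehat P),\qquad \Gamma(c^2)=\E[\max_jp_j(\x)]-\Pr[h(\x)=\y].
\]
Estimate both values to within $\alpha$ from fresh examples. If both estimates are below $2\alpha$, output $h$. Otherwise take a test $c$ whose estimate is at least $2\alpha$, multiply each $p_j(x)$ by $\exp(\alpha c_j(x))$, and normalize.

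At an update, $\Gamma(c)\ge\alpha$. The entries of $c(x)$ lie in an interval of length $1$, so by Hoeffding's lemma the log loss $\E[-\log p_{\y}(\x)]$ changes by
\[
  -\alpha\,\E[c_{\y}(\x)]+\E\Bigl[\log\sum_jp_j(\x)e^{\alpha c_j(\x)}\Bigr]\le-\alpha\Gamma(c)+\frac{\alpha^2}8\le-\frac{\alpha^2}2 .
\]
This loss starts at $\log k$ and is nonnegative, so there are at most $2\log(k)/\alpha^2$ updates. At termination, $\Gamma(c^1),\Gamma(c^2)\le3\alpha$. By Lemmas~\ref{lem:certify} and~\ref{lem:audit}, every $f\in\mathcal F$ satisfies
\[
  \Pr[f(\x)=\y]\le\E[\max_jp_j(\x)]+\alpha+7\alpha\le\Pr[h(\x)=\y]+11\alpha .
\]

To evaluate $p(x)$, replay the updates in order. Each needs only the previous vector $p(x)$ and at most $k^{r+1}$ membership tests at the same point $x$, so the total cost is $k^{O(1/\eps)}$. Finally, there are $k^{O(1/\eps)}$ randomized steps, and a failure probability of $k^{-C/\eps}$ for each, with $C$ a large constant, suffices for a union bound.
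\end{proof}

\section{Masking the Features Outside a Subspace}\label{sec:smooth}

In this section, we prove Theorem~\ref{thm:smooth} and then deduce Theorem~\ref{thm:main}. Fix a pair $(\x,\bb)$ in which $\x$ is $K$-smooth. Put $\eta=\eps/13$, let $m$ be given by Lemma~\ref{lem:fool}, and set
\begin{gather*}
  L=\lceil r/\eta\rceil,\qquad J=r(L-1),\qquad \delta=\frac{\eta}{2rL^2},\qquad \zeta=\delta\eta\,3^{-m}2^{-J-4},\\
  \sigma=\sqrt{\delta/8},\qquad \bar\sigma=\sqrt{1-\sigma^2},\qquad q=\log(2K),\qquad D=\lfloor8q/\delta\rfloor .
\end{gather*}
We seek a subspace of dimension at most $D$ with the following property.

\begin{definition}[Sufficient Subspace]
A subspace $V$ is \emph{sufficient} if, for every $r$-polytope $P$ and an independent $\g\sim\gamma_\perp$,
\[
  \E[\bb\,\one_P(\x)]\le\E[\bb\,\one_P(\x_V+\g)]+10\eta .
\]
\end{definition}

The whole space is trivially sufficient. We measure progress by the relative entropy
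\[
  \Ent(V)=\mathrm{KL}\bigl(\mathrm{law}(\x_V,\bb)\,\big\|\,\gamma_V\otimes\mathrm{Unif}\{\pm1\}\bigr).
\]
The density in this expression is at most $2K$, so $0\le\Ent(V)\le q$ for every $V$.

\subsection{The Channel and Its Conjugate Loss}

Fix $V\ne\R^d$ and an $\eta/(rL)$-cover $\mathcal H$ for $\x_V$. A \emph{cell} is an event that specifies the value of $\bb$ and, for each of $J$ members of $\mathcal H$ (repetitions allowed), whether it contains $\x_V$. The set $\mathcal A$ of all cells has size at most $2(2|\mathcal H|)^J$.

Our channels output a point $z\in V^\perp$ and a flag $\chi\in\{0,1\}$, which marks the example as an outlier. We record their behavior in the vector
\[
  Y(x,b,z,\chi)=\Bigl(\;\bigl(\one_A(x,b)H_\nu(z)\bigr)_{A\in\mathcal A,\,1\le|\nu|\le m},\;\;(1-\chi)(x_\perp-z)(x_\perp-z)^\top-\delta I,\;\;\chi-2\eta\;\Bigr).
\]
The middle block is a symmetric operator on $V^\perp$, with the Frobenius inner product. The mean of the first block measures how well the channel masks, and the means of the other two measure its fidelity.

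To keep the conjugate loss easy to compute, we make the channel choose its output from a random list.

\begin{definition}[Selection Channel]
A \emph{candidate} for $x$ is generated by drawing $\G\sim\gamma_\perp$ and returning either $(\bar\sigma x_\perp+\sigma\G,\,0)$ or $(\G,\,1)$, with equal probability. A \emph{selection channel} $W$ sees $(\x,\bb)$ and $N$ independent candidates for $\x$, and outputs one of the candidates, possibly at random. We write $\overline Y(W)$ for the mean of $Y$ at the output.
\end{definition}

Let $\bm Y_l$ be the value of $Y$ at the $l$th candidate. If $\x$ were Gaussian, the point $\z$ of a candidate would be Gaussian too, and $\E\|\x_\perp-\z\|^4$ would be at most $12d^2$. By smoothness,
\[
  \E\|\bm Y_l\|^2\le M:=K\bigl(|\mathcal A|(d+1)^m+27d^2\bigr).
\]
We choose the length of the list to be
\[
  N=\lceil2N_0\log(16M/\zeta^2)\rceil,\qquad\text{where}\quad N_0=\exp\bigl(3q/(\sigma^2\eta)\bigr).
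\]

Let $\Lambda$ be the set of vectors $\lambda=(\lambda_0,\Omega,\kappa)$, with the same three blocks as $Y$, such that $\Omega\succeq0$, $\kappa\ge0$ and $\|\lambda\|\le1$. Define the \emph{violation} of a channel and the \emph{conjugate loss} of a vector by
\[
  \viol(W)=\max_{\lambda\in\Lambda}\ip{\lambda}{\overline Y(W)},\qquad \mathcal L_V(\lambda)=\E\Bigl[\max_{l\in[N]}\,-\ip{\lambda}{\bm Y_l}\Bigr].
\]
The function $\mathcal L_V$ is convex. It is a multiclass hinge loss, analogous to the strong hinge loss of \cite{GPT26}, with candidates in place of labels. The following is the corresponding version of their duality theorem.

\begin{lemma}[Loss vs Violation]\label{lem:dual}
$\min_{\lambda\in\Lambda}\mathcal L_V(\lambda)=-\inf_W\viol(W)$.
\end{lemma}
\begin{proof}
A channel minimizes $\ip{\lambda}{\overline Y(W)}$ by always selecting the candidate with the least $\ip{\lambda}{\bm Y_l}$. Hence $\mathcal L_V(\lambda)=-\min_W\ip{\lambda}{\overline Y(W)}$. The means $\overline Y(W)$ form a bounded convex set, and $\Lambda$ is compact and convex. The claim follows from the minimax theorem.
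\end{proof}

\subsection{A Good Channel Certifies Sufficiency}

\begin{lemma}\label{lem:suff}
If $\min_{\lambda\in\Lambda}\mathcal L_V(\lambda)>-\zeta$, then $V$ is sufficient.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dual}, some channel has violation at most $\zeta$. Let $(\z,\bchi)$ be its output. Taking $\lambda$ supported on one block at a time, and using $\zeta\le\delta\le\eta$, we get for all cells $A$ and unit vectors $u\in V^\perp$ that
\begin{equation}\label{eq:channel}
  \sum_{1\le|\nu|\le m}\E[\one_AH_\nu(\z)]^2\le\zeta^2,\qquad
  \E[(1-\bchi)\ip{u}{\x-\z}^2]\le2\delta,\qquad \Pr[\bchi=1]\le3\eta .
\end{equation}

Fix an $r$-polytope $P$. We write its $i$th constraint as $\ip{u_i}{x}\le a_i(x_V)$ with $u_i\in V^\perp$ a unit vector. If the normal of the constraint is not in $V$, rescaling gives this form with $a_i$ affine. Otherwise, choose $u_i$ arbitrarily, and let $a_i$ be $+\infty$ where the constraint holds and $-\infty$ elsewhere. In both cases, $\{a_i\ge\tau\}$ is a halfspace of $V$ for each real $\tau$.

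Next, we round the thresholds $a_i$. Let $\tau_l=\Phi^{-1}(l/L)$ for $0\le l\le L$, so that $\tau_0=-\infty$ and $\tau_L=+\infty$. Let $\bm n_i$ count the indices $l\in[L-1]$ with $a_i(\x_V)\ge\tau_l$. Then
\[
  \tau_{\bm n_i}\le a_i(\x_V)\le\tau_{\bm n_i+1}.
\]
Replace each of the $J$ halfspaces $\{a_i\ge\tau_l\}$ by a nearest member of $\mathcal H$, and let $\hat{\bm n}_i$ be the resulting counts. Then $\Pr[\hat{\bm n}\ne\bm n]\le\eta$. These $J$ members of $\mathcal H$, together with $\bb$, partition the probability space into at most $2^{J+1}$ cells. On each such cell $A$, the sign $\bb$ is constant and $\hat{\bm n}$ takes a single value $\hat n$. Define two $r$-polytopes in $V^\perp$:
\[
  P_A^-=\{z:\ip{u_i}{z}\le\tau_{\hat n_i}-1/L\ \ \forall i\},\qquad
  P_A^+=\{z:\ip{u_i}{z}\le\tau_{\hat n_i+1}+1/L\ \ \forall i\}.
\]
The normal density is below $1/2$, so $\gamma_\perp(P_A^+)-\gamma_\perp(P_A^-)\le2r/L\le2\eta$.

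Let $E$ be the event that $\hat{\bm n}\ne\bm n$, or $\bchi=1$, or $|\ip{u_i}{\x-\z}|>1/L$ for some $i$. By \eqref{eq:channel} and Markov's inequality,
\[
  \Pr[E]\le\eta+3\eta+2r\delta L^2=5\eta .
\]
By construction,
\begin{align*}
  \one_{P_A^-}(\z)&\le\one_P(\x)\le\one_{P_A^+}(\z)&&\text{on }A\setminus E,\\
  \one_{P_A^-}(\g)&\le\one_P(\x_V+\g)\le\one_{P_A^+}(\g)&&\text{on }A\cap\{\hat{\bm n}=\bm n\}.
\end{align*}
Suppose $\Pr[A]\ge\eta2^{-J-1}$. Then $\zeta/\Pr[A]\le\eta3^{-m}/8$, so by \eqref{eq:channel} the law of $\z$ given $A$ satisfies the hypothesis of Lemma~\ref{lem:fool}. Thus $\Pr[\z\in P_A^\pm\mid A]$ is within $\eta$ of $\gamma_\perp(P_A^\pm)$, and
\[
  \bigl|\Pr[A,\ \x\in P]-\Pr[A,\ \x_V+\g\in P]\bigr|\le3\eta\Pr[A]+\Pr[A\cap E]+\Pr[A,\ \hat{\bm n}\ne\bm n].
\]
These bounds sum to at most $9\eta$. The remaining cells of the partition have total probability at most $\eta$. Since $\bb$ is constant on each cell, $V$ is sufficient.
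\end{proof}

\subsection{Low Loss Reveals Relative Entropy}

We now handle the other side of the duality. The matrix block of a vector with low loss points to the directions that should be added to $V$.

\begin{lemma}\label{lem:progress}
Let $\lambda=(\lambda_0,\Omega,\kappa)\in\Lambda$. Let $u_1,\dots,u_n$ be an orthonormal eigenbasis of $\Omega$ in $V^\perp$, with eigenvalues $\omega_1\ge\dots\ge\omega_n\ge0$, and put $V_s=V+\mathrm{span}(u_1,\dots,u_s)$. If $\mathcal L_V(\lambda)<-\zeta/4$, then for some $s\in[n]$,
\[
  \Ent(V_s)-\Ent(V)>\delta s/8 .
\]
\end{lemma}
\begin{proof}
Assume that $\Ent(V_s)-\Ent(V)\le\delta s/8$ for every $s$. We construct a selection channel $W$ with $\ip{\lambda}{\overline Y(W)}\le\zeta/4$, which implies $\mathcal L_V(\lambda)\ge-\zeta/4$. This channel appears only in the analysis, so it need not be efficient.

\medskip\noindent\textbf{Step 1: Transport to the Gaussian.}
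Let $F_s$ be the conditional distribution function of $\ip{u_s}{\x}$ given $(\x_{V_{s-1}},\bb)$. It is almost surely continuous, since $\x$ has a density. Define
\[
  \g^*=\sum_{s=1}^n\Phi^{-1}\bigl(F_s(\ip{u_s}{\x})\bigr)\,u_s,\qquad \bth=\x_\perp-\g^* .
\]
The $s$th coordinate of $\g^*$ is standard normal given $(\x_{V_{s-1}},\bb)$, and this pair determines the earlier coordinates. Hence $\g^*\sim\gamma_\perp$ is independent of $(\x_V,\bb)$. By Fact~\ref{fact:tal} and the chain rule for relative entropy,
\[
  \E[\ip{u_s}{\bth}^2]\le2\bigl(\Ent(V_s)-\Ent(V_{s-1})\bigr).
\]
In particular $\E\|\bth\|^2\le2q$. Summation by parts, with $\omega_{n+1}=0$, also gives
\[
  \E[\bth^\top\Omega\,\bth]\le2\sum_{s=1}^n(\omega_s-\omega_{s+1})\bigl(\Ent(V_s)-\Ent(V)\bigr)\le\frac\delta4\tr\Omega .
\]
Now let $\z^*=\bar\sigma\g^*+\sigma\G$ for an independent $\G\sim\gamma_\perp$. Again $\z^*\sim\gamma_\perp$ is independent of $(\x_V,\bb)$. The vector $\g^*-\z^*$ is centered with covariance $(2-2\bar\sigma)I\preceq2\sigma^2I$, so
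\begin{equation}\label{eq:cost}
  \E[(\x_\perp-\z^*)^\top\Omega\,(\x_\perp-\z^*)]\le\Bigl(2\cdot\frac\delta4+2\cdot2\sigma^2\Bigr)\tr\Omega=\delta\tr\Omega .
\end{equation}

\medskip\noindent\textbf{Step 2: Bound the density.}
Given $(\x,\bb)$, the law of $\z^*$ is $N(\bar\sigma\g^*,\sigma^2I)$. Let $\bm R$ be its density relative to $N(\bar\sigma\x_\perp,\sigma^2I)$, evaluated at $\z^*$. Then, using $q\ge1$,
\[
  \log\bm R=\frac{\bar\sigma^2\|\bth\|^2}{2\sigma^2}-\frac{\bar\sigma\ip{\G}{\bth}}{\sigma},\qquad
  \E|\log\bm R|\le\frac q{\sigma^2}+\frac{\sqrt{2q}}\sigma\le\frac{3q}{\sigma^2}.
\]
So $\Pr[\bm R>N_0]\le\eta$. Set $\bchi=1$ if $\bm R>N_0$ or if an independent coin of bias $\eta$ lands heads, and set $\bchi=0$ otherwise. Thus $\Pr[\bchi=1]\le2\eta$ and $\Pr[\bchi=1\mid\x_V,\bb]\ge\eta$.

If $\bchi=0$, put $\z=\z^*$. If $\bchi=1$, draw $\z$ afresh from the law of $\z^*$ given $(\x_V,\bb)$ and $\bchi=1$. This last law has density at most $1/\eta\le N_0$ relative to $\gamma_\perp$. Consequently, given $(\x,\bb)$, the pair $(\z,\bchi)$ has density at most $2N_0$ relative to the law of a candidate.

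The resampling preserves the joint law of $(\x_V,\bb,\z^*)$, so $\z$ is Gaussian and independent of every cell. The first block of $\E[Y(\x,\bb,\z,\bchi)]$ therefore vanishes. Combining this with \eqref{eq:cost} and $\Pr[\bchi=1]\le2\eta$ gives
\begin{equation}\label{eq:ref}
  \E[\ip{\lambda}{Y(\x,\bb,\z,\bchi)}]\le0 .
\end{equation}

\medskip\noindent\textbf{Step 3: Select from the list.}
The channel $W$ accepts each candidate independently, with probability equal to the density from Step~2 divided by $2N_0$. It outputs the first accepted candidate, or candidate number $1$ if none is accepted. Whatever the value of $(\x,\bb)$, the probability that none is accepted is
\[
  \varphi=\bigl(1-1/(2N_0)\bigr)^N\le\zeta^2/(16M).
\]
Conditioned on some candidate being accepted, the input and output have the joint law of $(\x,\bb,\z,\bchi)$. By \eqref{eq:ref} and the Cauchy--Schwarz inequality,
\[
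  \ip{\lambda}{\overline Y(W)}\le\E\bigl[\|\bm Y_1\|\cdot\one[\text{none accepted}]\bigr]\le\sqrt{M\varphi}\le\zeta/4.\qedhere
\]
\end{proof}

\subsection{The Algorithm}

Lemma~\ref{lem:progress} does not say which $s$ to use. Since the dimensions add up to at most $D$, we can afford to try every possibility.

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
The algorithm builds a tree of subspaces with root $\{0\}$. At a node $V$, it does the following with fresh examples.
\begin{enumerate}[(1)]
\item Construct an $\eta/(rL)$-cover $\mathcal H_V$ by Lemma~\ref{lem:cover}. If $V=\R^d$, stop processing this node.
\item Find $\lambda\in\Lambda$ with $\mathcal L_V(\lambda)\le\min_\Lambda\mathcal L_V+\zeta/2$.
\item Form the subspaces $V_1,V_2,\dots$ of Lemma~\ref{lem:progress} from $\lambda$. Those of dimension at most $D$ are the children of $V$.
\end{enumerate}
It then lists the polytopes $\{x:x_V\in S_1\cap\dots\cap S_r\}$ for all nodes $V$ and all $S_1,\dots,S_r\in\mathcal H_V$. It estimates $\E[\bb\,\one_P(\x)]$ to within $\eta$ for each listed $P$, and outputs the one with the largest estimate.

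\medskip\noindent\textbf{Correctness.}
Assume that all randomized steps succeed. Call a node \emph{rich} if $\Ent(V)\ge\delta\dim(V)/8$. The root is rich. Let $V$ be a rich node of largest dimension, and suppose it is not sufficient. By Lemma~\ref{lem:suff}, step~(2) finds $\lambda$ with $\mathcal L_V(\lambda)\le-\zeta/2$. By Lemma~\ref{lem:progress}, some $V_s$ satisfies $\Ent(V_s)\ge\delta\dim(V_s)/8$. Since $\Ent(V_s)\le q$, its dimension is at most $D$. So $V_s$ is a rich node of larger dimension, a contradiction.

Thus some node $V$ is sufficient. Given an $r$-polytope $P$, averaging yields a point $g\in V^\perp$ such that $P'=\{x:x_V+g\in P\}$ has $\E[\bb\,\one_{P'}(\x)]\ge\E[\bb\,\one_P(\x)]-10\eta$. The set $P'$ is defined by $r$ halfspaces of $V$, and replacing them by members of $\mathcal H_V$ loses at most $\eta$. The final selection loses at most $2\eta$. The total loss is $13\eta=\eps$.

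\medskip\noindent\textbf{Running time.}
A node is specified by a sequence of positive integers with sum at most $D$, so there are at most $2^D$ nodes. Each of $2^D$, $|\mathcal H_V|^r$, $|\mathcal A|$, $N_0$ and $1/\zeta$ is at most $K^{\poly(r/\eps)}$. Hence $M$, $N$ and the dimension of $Y$ are at most $d^{O(m)}K^{\poly(r/\eps)}$.

For step~(2), a stochastic subgradient is $-\bm Y_l$ for a maximizing index $l$, and its second moment is at most $NM$. To project onto $\Lambda$, take the positive parts of $\Omega$ and $\kappa$ and then rescale into the unit ball. By Fact~\ref{fact:sgd} and Markov's inequality, $O(NM4^D/\zeta^2)$ iterations succeed with probability $1-2^{-D}/100$. So the tree takes time $d^{O(m)}K^{\poly(r/\eps)}$ to build, and all its steps succeed with probability at least $0.98$. To reach confidence $1-\beta$, pool the lists of $O(\log(1/\beta))$ independent trees, and apply Hoeffding's inequality and a union bound to the final estimates.
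\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A linear classifier ranks the labels by score, breaking ties by index. Each condition $j\succeq_xj_i$ defines a closed halfspace up to a null set, so we may take $\mathcal P$ in Theorem~\ref{thm:reduction} to be the family of $r$-polytopes, with $r=O(1/\eps)$. The distributions on which the learner must succeed are $(Kk^{r+1}/\alpha)$-smooth. Theorem~\ref{thm:smooth}, with accuracy $\alpha$, supplies a learner with running time $d^{O(\log^3(1/\eps)/\eps^2)}(kK)^{\poly(1/\eps)}$. Membership in each of its output sets can be tested in time $O(rd)$.
\end{proof}

\appendix
\section{Additional Calculations}\label{sec:calc}

Here we prove Lemma~\ref{lem:fool}. The notation is local to this appendix. Set
\[
  \rho=\frac{\eta}{4(\sqrt{2\log r}+2)},\quad \tau=\Bigl(\frac{\eta}{32r}\Bigr)^2,\quad s^2=\frac{\rho^2}{16\log(1/\tau)},\quad m_0=\Bigl\lceil\frac{\log(1/\tau)}{s^2}\Bigr\rceil,\quad m=62m_0 .
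\]
Then $m=O(\log^3(r/\eta)/\eta^2)$. Let $U$ be the noise operator $(UF)(z)=\E[F(\sqrt{1-s^2}\,z+s\G)]$, where $\G\sim\gamma$. It multiplies $H_\nu$ by $(1-s^2)^{|\nu|/2}$. For a measurable set $B$, let $Q_B$ be the part of degree at most $m_0$ in the Hermite expansion of $U\one_B$. With norms taken under $\gamma$,
\begin{equation}\label{eq:Q}
  \E_\gamma[Q_B]=\gamma(B),\qquad\|Q_B\|_2^2\le\gamma(B),\qquad\|Q_B-U\one_B\|_2^2\le(1-s^2)^{m_0}\le\tau .
\end{equation}

\begin{lemma}\label{lem:far}
Suppose $\mu$ has the same moments as $\gamma$ up to degree $m$. Let $u$ be a unit vector, let $S=\{z:\ip{u}{z}\le t\}$, and let $B\subseteq\{z:\ip{u}{z}\ge t+\rho\}$. Then $\E_\mu[\one_S|Q_B|]\le4\sqrt\tau$.
\end{lemma}
\begin{proof}
Write $Q=Q_B$ and $a(z)=\Phi((t-\ip{u}{z})/s)$. Since $a\ge1/2$ on $S$, by Cauchy--Schwarz it suffices to prove $\E_\mu[aQ^2]\le8\tau$.

We first work under $\gamma$. Let $\g\sim\gamma$ and $\g'=\sqrt{1-s^2}\,\g+s\G$. If $\g'\in B$, then $\ip{u}{\g}\ge t+\rho/2$ or $\ip{u}{\g'-\g}\ge\rho/2$. In the first case, $a(\g)\le e^{-\rho^2/(8s^2)}\le\tau$. The second case has probability at most $e^{-\rho^2/(16s^2)}=\tau$, because $\ip{u}{\g'-\g}$ has variance at most $2s^2$. Hence
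\[
  \E_\gamma[a\,(U\one_B)^2]\le\E[a(\g)\one_B(\g')]\le2\tau,
\]
and \eqref{eq:Q} gives $\E_\gamma[aQ^2]\le6\tau$.

To pass to $\mu$, define $\Delta(\xi)=(\E_\mu-\E_\gamma)[Q(\z)^2e^{i\xi\ip{u}{\z}}]$. Since $\E_\mu[Q^2]=\E_\gamma[Q^2]\le1$, we have $|\Delta(\xi)|\le2$. Let $n=60m_0$ and expand the exponential. The terms of degree below $n$ cancel, and the bound $Q^2\ip{u}{\z}^n|\xi|^n/n!$ on the remainder has the same mean under both measures. By Cauchy--Schwarz, Fact~\ref{fact:hyper} and $\E_\gamma[\ip{u}{\z}^{2n}]\le n^n$,
\[
  |\Delta(\xi)|\le\frac{2|\xi|^n}{n!}\,3^{m_0}n^{n/2}\le2\cdot3^{m_0}\Bigl(\frac{e|\xi|}{\sqrt n}\Bigr)^n .
\]
Now apply the inversion formula $\Phi(v/s)=\frac12+\frac1\pi\int_0^\infty e^{-s^2\xi^2/2}\frac{\sin(\xi v)}{\xi}\,d\xi$ and split the integral at $\xi=\sqrt{2m_0}$. At that point $e\xi/\sqrt n=e/\sqrt{30}<1/2$, so
\[
  \bigl|(\E_\mu-\E_\gamma)[aQ^2]\bigr|\le\int_0^\infty e^{-s^2\xi^2/2}\,\frac{|\Delta(\xi)|}{\xi}\,d\xi
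  \le\frac2n\,3^{m_0}2^{-n}+\frac{e^{-s^2m_0}}{s^2m_0}\le2\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fool}]
After disposing of trivial constraints, write $P=\{z:\ip{u_i}{z}\le t_i\ \forall i\}$ with at most $r$ unit vectors $u_i$. Let $P(v)$ be the polytope with each $t_i$ replaced by $t_i+v$.

\medskip\noindent\textbf{Exact moments.}
Suppose first that $\mu$ matches the moments of $\gamma$ up to degree $m$. Let $B=P(\rho)$, and partition its complement into sets $B_i$ according to the first violated constraint. By linearity, $Q_B+\sum_iQ_{B_i}=1$ identically. By \eqref{eq:Q} and Lemma~\ref{lem:far},
\[
  \mu(P)=\E_\mu[\one_PQ_B]+\sum_i\E_\mu[\one_PQ_{B_i}]\le\sqrt{\mu(P)\gamma(B)}+4r\sqrt\tau .
\]
Bounding the geometric mean by the arithmetic mean gives $\mu(P)\le\gamma(P(\rho))+8r\sqrt\tau$.

Next let $B=P(-\rho)$. The complement of $P$ is covered by the halfspaces $\{\ip{u_i}{z}\ge t_i\}$, and Lemma~\ref{lem:far} applies to each of them with $u=-u_i$. Therefore
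\[
  \gamma(B)=\E_\mu[Q_B]\le\sqrt{\mu(P)\gamma(B)}+4r\sqrt\tau,
\]
and so $\mu(P)\ge\gamma(P(-\rho))-8r\sqrt\tau$. Since $8r\sqrt\tau=\eta/4$, Fact~\ref{fact:naz} yields $|\mu(P)-\gamma(P)|\le\eta/2$.

\medskip\noindent\textbf{Approximate moments.}
Let $H(z)=(H_\nu(z))_{1\le|\nu|\le m}$. We claim that the convex hull of the vectors $H(z)$ contains every $v$ with $\|v\|<3^{-m}/2$. Otherwise there is a unit vector $c$ such that the polynomial $R=\ip{c}{H}$ is everywhere at most $\ip{c}{v}<3^{-m}/2$. But $\E_\gamma[R]=0$ and $\|R\|_2=1$, so H\"older's inequality and Fact~\ref{fact:hyper} give
\[
  \E_\gamma[\max(R,0)]=\tfrac12\|R\|_1\ge\tfrac12\|R\|_4^{-2}\ge3^{-m}/2,
\]
a contradiction.

Now let $\mu$ be the law of $\z$. The vector $v=-(2/\eta-1)\E_\mu[H]$ has norm at most $3^{-m}/4$, so $v=\E_{\mu'}[H]$ for some finitely supported distribution $\mu'$. The mixture $(1-\eta/2)\mu+(\eta/2)\mu'$ matches the moments of $\gamma$ exactly up to degree $m$, and it is within $\eta/2$ of $\mu$ in total variation. Applying the exact case to the mixture completes the proof.
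\end{proof}

\end{document}
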